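# Optimal Factor Model Estimation for High-Dimensional Time Series with an Arbitrary Pattern of Noise Correlations

Claude

*Autonomous unpublished manuscript*

*Abstract:* The loading space of a time series factor model can be learned from lagged autocovariances or from known zeros in the noise covariance. Existing guarantees for their combination require almost all entries to be zero and give the better of two separate rates. We determine what an arbitrary pattern of zeros is worth. For one factor with loadings of comparable size, the minimax rate is given by a resolvent trace of the signless Laplacian of the uncorrelated pairs, with serial dependence shifting the spectrum. For several factors and arbitrary loadings, an analogous trace gives the local minimax rate under an explicit condition. The bounds match without logarithmic factors and are attained in polynomial time. The two sources together can be polynomially more accurate than either alone. For one factor we find the largest possible gain, and the number of zeros needed to match the rate obtained with observed factors.

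## 1. Introduction

Factor models reduce a large panel of time series to a few common components. Separating these components from the noise requires some knowledge of the noise. Two kinds are widely used: that it is serially uncorrelated, and that certain pairs of its coordinates are uncorrelated.

Consider the model of Lam and Yao (2012),
$$y_t=Ax_t+\epsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $A$ is $p\times r$ with orthonormal columns and $\epsilon_t$ is white noise with covariance $\Sigma$. The target is the column space $\mathcal M(A)$. Zhao and Chen (2026) let the factor covariance have order $p^{1-\delta_0}$ at lag zero and $p^{1-\delta}$ at positive lags, and assume that $\Sigma$ is supported on a known sparse set $\mathcal G$. They apply the Generalized HeteroPCA algorithm of Zhang, Cai and Wu (2022) to a matrix combining both kinds of covariance. Their error bound is
$$\min\{p^{\delta},\,p^{1+\delta_0-\delta}\}\,n^{-1/2}.\tag{1.2}$$

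The form of (1.2) suggests that combining the two sources amounts to selecting the better one. We ask whether this is so. What is the best rate for a given $\mathcal G$, sparse or not, and can it be of smaller order than the best rate from each source separately?

Earlier work treats the sources one at a time. Zhang, Cai and Wu (2022) obtain minimax rates for independent observations with diagonal noise. Lam, Yao and Bathia (2011) use lags and no zeros. Qiao et al. (2025) compare covariance-based and autocovariance-based estimators, also without zeros. At lag zero, identification of one factor is tied to odd cycles among the unrestricted-covariance graph's missing edges (Stanghellini, 1997), and the scale ambiguity between two groups of variables goes back to Tucker (1958).

The closest quantitative results concern rank-one matrix completion on a graph. Király and Theran (2013) and Hendrickx, Olshevsky and Saligrama (2020) linearize that problem by taking logarithms, and the latter prove optimality for small perturbations. Ma et al. (2020) bound the error through the signless Laplacian. Chen, Xi and Yu (2024) give minimax rates for additive matrices through effective resistance. We borrow the logarithmic device. None of these completion problems contains serial dependence, so the interaction studied here does not arise in them.

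We make three contributions. First, for one factor with loadings of comparable size, we find the minimax rate for every $\mathcal G$, under the growth condition of Zhao and Chen. Second, we find the local minimax rate for any fixed number of factors, with no incoherence assumption, under a condition that includes their sparse patterns. Third, we show that with one factor the combination can beat both sources by a factor of order $\min\{p^{1/2},p^{\delta-\delta_0}\}$, and never by more. We also show that order $p^{1+\delta_0}$ zeros are necessary and sufficient for the oracle rate, whereas the existing theory requires order $p^2$.

Section 2 gives the model and the estimators, Section 3 the results, and Section 4 some examples. Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $P_U$ be the projection onto $\mathcal M(U)$, let $P_U^\perp=I-P_U$, and let $d(U,A)=\|P_U-P_A\|_F$.

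The set $\mathcal G\subseteq[p]\times[p]$ is symmetric, contains the diagonal, and is otherwise arbitrary. The map $G$ keeps the entries in $\mathcal G$, and $\Gamma$ keeps the others. Let $\mathcal E$ be the set of pairs $i<j$ outside $\mathcal G$. Its signless Laplacian and the centering matrix are
$$Q=\sum_{(i,j)\in\mathcal E}(e_i+e_j)(e_i+e_j)^\top,\qquad J=I-\mathbf 1\mathbf 1^\top/p .$$

Fix $r$, $0\le\delta_0<1$ and $\delta_0\le\delta\le1$, and put
$$\lambda=p^{1-\delta_0},\qquad \rho=p^{\delta_0-\delta},\qquad \omega=n\rho^2/\lambda .$$
Thus $\lambda$ is the factor strength and $\rho$ is the order of the factor autocorrelation. Throughout, $n,p\to\infty$ with $p^\delta n^{-1/2}=O(1)$, and $\kappa$ is a sufficiently large fixed constant. Implied constants never depend on $\mathcal G$.

### 2.2 Models and Estimation Approach

**Condition 1.** The noise is $\epsilon_t=\Sigma^{1/2}z_t$. The entries $z_{ti}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$, and are independent of the factors. Moreover $\|\Sigma\|\le\kappa$ and $\Gamma(\Sigma)=0$.

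**Condition 2.** The factors are strictly stationary with mean zero. Write $\Sigma_x(k)=Ex_{t+k}x_t^\top$. The singular values of $\Sigma_x(0)/\lambda$ and $\Sigma_x(1)/(\rho\lambda)$ lie in $[1/\kappa,\kappa]$. For $k=0,1$ and all $i,j$, the autocovariances of the series $x_{t+k,i}x_{t,j}$ have absolute sum at most $\kappa\lambda^2$.

We begin with one factor.

**Condition 3.** $r=1$, and $A=a$ satisfies $1/\kappa\le p^{1/2}|a_i|\le\kappa$ for all $i$.

Define
$$\tau(Q,\omega)=\operatorname{tr}\Big\{J\Big(I+\frac npQ+\omega J\Big)^{-1}\Big\},\qquad 
\Psi^2(Q,\omega)=\frac{p}{n\lambda}+\frac{\tau(Q,\omega)\wedge1}{\lambda^2}.\tag{2.1}$$
We call $\{p/(n\lambda)\}^{1/2}=p^{\delta_0/2}n^{-1/2}$ the *oracle rate*. It is the rate of regression on observed factors. The three terms inside the inverse represent the bound on $\|\Sigma\|$, the zeros and the lags.

Let $K$ be a large fixed integer. Divide the even times into consecutive blocks $I_0,\dots,I_{K+1}$ of size $m=\lfloor n/(2K+4)\rfloor$, and set
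$$S_l=\frac1m\sum_{t\in I_l}y_ty_t^\top,\qquad L_l=\frac1m\sum_{t\in I_l}y_ty_{t-1}^\top .$$

For $(i,j)\in\mathcal E$, the logarithm of $|Ey_{ti}y_{tj}|$ is additive in $i$ and $j$. A plain logarithm of the sample covariance has a bias that can accumulate over the graph. We remove it by a Taylor expansion over separate blocks, an idea taken from Koltchinskii and Li (2023). For $w\in\mathbb R^K$, let $E_k(w)$ be the average of the products of $k$ distinct coordinates. Put
$$\Phi_c(z)=\log|c|+\sum_{k=1}^K\frac{(-1)^{k-1}}{k}E_k\Big(\frac{z_1}c-1,\dots,\frac{z_K}c-1\Big),\qquad \operatorname{Log}(z)=\Phi_{z_1}(z).$$

**Algorithm 1** (one factor).

1. Compute the leading eigenpair $(\hat\lambda,u)$ of $S_0$. If $n<p\lambda$ or $\tau(Q,\omega)\ge1$, return $u$. Otherwise, if $\delta=\delta_0\ge1/2$, return $L_1u/\|L_1u\|$.
2. Set $\alpha^{(0)}_i=\log\{\hat\lambda^{1/2}(|u_i|\vee\kappa^{-1}p^{-1/2})\}$. For $(i,j)\in\mathcal E$, set $\ell_{ij}=\operatorname{Log}\{(S_1)_{ij},\dots,(S_K)_{ij}\}$.
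3. If $\omega\ge1$, set $\alpha^{(1)}_i=\operatorname{Log}\{(L_1u)_i,\dots,(L_Ku)_i\}$. Otherwise set $\alpha^{(1)}=\alpha^{(0)}$.
4. Let $\hat\alpha$ minimize, over $b\in\mathbb R^p$,
$$\|b-\alpha^{(0)}\|^2+\frac np\sum_{(i,j)\in\mathcal E}(b_i+b_j-\ell_{ij})^2+\omega\|J(b-\alpha^{(1)})\|^2 .$$
5. Truncate the entries of $J\hat\alpha$ to $[-2\log\kappa,2\log\kappa]$ and exponentiate them. Attach the signs of $u$ if $\delta_0<1/2$, and those of $L_1u$ otherwise. Return the normalized vector.

### 2.3 Extension to Several Factors

For $U$ with $r$ orthonormal columns, let $\mathbb T_U=\{UH^\top+HU^\top:H\in\mathbb R^{p\times r}\}$, with the Frobenius inner product. This is the tangent space to the symmetric matrices of rank $r$. The orthogonal projection
$$\Pi_UB=P_UBP_U^\perp+P_U^\perp BP_U$$
extracts the part of $B\in\mathbb T_U$ that moves the column space.

Let $\Gamma_U$ be the compression of $\Gamma$ to $\mathbb T_U$, and let $\gamma(U)$ be its smallest eigenvalue. The operator $\Gamma_U$ corresponds to the completion matrix of Singer and Cucuringu (2010). With the trace taken on $\mathbb T_U$, define
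$$\tau(U)=\operatorname{tr}\{\Pi_U(I+n\Gamma_U+\omega\Pi_U)^{-1}\},\qquad \Psi^2(U)=\frac p{n\lambda}+\frac{\tau(U)\wedge1}{\lambda^2}.\tag{2.2}$$

The bias of principal components comes from the projection of $\Sigma$ onto the tangent space. The next algorithm estimates this projection and removes it.

**Algorithm 2** (several factors).

1. Let $U$ hold the $r$ leading eigenvectors of $S_0$. If $n<p\lambda$, return $U$.
2. If $\omega\ge p$, replace $U$ by an orthonormal basis of $\mathcal M(L_1U)$. Then, if $\tau(U)\ge1$, return $U$.
3. For $l=2,\dots,K+1$, write $S=S_l$ and $L=L_l$, and do the following.
   - Set $Y=SU-LU(U^\top LU)^{-1}U^\top SU$ if $\omega\ge1$, and $Y=0$ otherwise.
   - Let $\hat B$ minimize, over $B\in\mathbb T_U$,
$$\|B\|_F^2+n\|\Gamma(B+P_U^\perp SP_U^\perp)\|_F^2+\omega\|\Pi_UB-YU^\top-UY^\top\|_F^2 .$$
   - Replace $U$ by an orthonormal basis of $\mathcal M\{(S-\Pi_U\hat B)U\}$.
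4. Return $U$.

Each algorithm solves a bounded number of eigenvalue and linear least squares problems. If a step is undefined, the output is arbitrary.

## 3. Theory

Call an estimator *contemporaneous* if it is a function of $y_1y_1^\top,\dots,y_ny_n^\top$. Examples are PCA and Generalized HeteroPCA applied to $n^{-1}\sum_t y_ty_t^\top$.

**Theorem 1.** *Let $\mathcal P_1$ be the class of laws satisfying Conditions 1–3. For every $\mathcal G$, the following hold.*

*(i) If $K$ is large enough in terms of $\delta_0$ and $\delta$, the output of Algorithm 1 satisfies $d(\hat a,a)=O_p\{\Psi(Q,\omega)\}$, uniformly over $\mathcal P_1$.*

*(ii) There is a constant $c_0>0$ such that, for all large $p$,*
$$\inf_{\hat a}\sup_{\mathcal P_1}\Pr\{d(\hat a,a)\ge c_0\Psi(Q,\omega)\}\ge1/10 .$$

*(iii) If $\delta_0<1/2$, the minimax rate among contemporaneous estimators, in the sense of (i) and (ii), is $\Psi(Q,0)$. It is attained by Algorithm 1 with $\omega$ replaced by $0$.*

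Taking $\mathcal E$ empty shows that $\Psi(0,\omega)$ is the minimax rate when lags are available but no zeros are known. One formula therefore gives all three rates that we wish to compare.

For several factors the difficulty depends on $A$, so the result is local. Put $d_0^2=\lambda^{-2}(1\wedge p/\omega)$.

**Condition 4.** For some fixed $\varepsilon>0$, $d_0^2\le p^{-\varepsilon}\{\gamma(A)+\rho^2/\lambda\}$.

Substituting the definitions shows that Condition 4 holds in each of three cases:

- $2\delta<1+\delta_0$, for every $\mathcal G$ and $A$;
- $n\ge p^{1+4(\delta-\delta_0)+\varepsilon}$, for every $\mathcal G$ and $A$;
- $\gamma(A)\ge p^\varepsilon\lambda^{-2}$.

The first case lies in the range where (1.2) shows no benefit from lag zero.

**Theorem 2.** *Let $A$ and $\mathcal G$ satisfy Condition 4.*

*(i) Under Conditions 1 and 2, if $K$ is large enough in terms of $\varepsilon$ and $\delta_0$, the output of Algorithm 2 satisfies $d(\hat A,A)=O_p\{\Psi(A)\}$.*

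*(ii) Let $\mathcal P(A)$ be the class of laws satisfying Conditions 1 and 2 whose loading matrix $A'$ has $d(A',A)\le\Psi(A)$. Then $\Psi(A')\asymp\Psi(A)$ on this class. There is a constant $c_0>0$ such that, for all large $p$,*
$$\inf_{\hat A}\sup_{\mathcal P(A)}\Pr\{d(\hat A,A')\ge c_0\Psi(A)\}\ge1/10 .$$

The lower bound allows the estimator to know the center $A$, which Algorithm 2 does not use. The first corollary answers the question of the Introduction.

**Corollary 3.** *In the setting of Theorem 1, let $\delta_0<1/2$. For every $\mathcal G$,*
$$\frac{\min\{\Psi(Q,0),\Psi(0,\omega)\}}{\Psi(Q,\omega)}\lesssim\min\{p^{1/2},\,p^{\delta-\delta_0}\}.$$
*The two sides have the same order when $\Sigma$ is block diagonal with two equal blocks and $n\asymp p\lambda/\rho^2$.*

**Corollary 4.** *In the setting of Theorem 1, let $\delta>\delta_0$ and $n/(p\lambda)\to\infty$. If the oracle rate is attainable, then $|\mathcal E|\gtrsim p^{1+\delta_0}$. It is attainable for some pattern with $|\mathcal E|\lesssim p^{1+\delta_0}$.*

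With a strong factor, therefore, $O(p)$ well-placed zeros give the same rate as knowing that $\Sigma$ is diagonal.

## 4. Examples

**Sparse patterns.** Suppose that each row of $\mathcal G$ has at most $b_{\mathcal G}$ entries, and let $\mu$ be the largest squared row norm of $A$. Every $B\in\mathbb T_A$ can be written as $AH^\top+HA^\top$ with $A^\top H$ symmetric, and then $\|B\|_F^2\ge2\|H\|_F^2$. Also $\|G(B)\|_F^2\le4b_{\mathcal G}\mu\|H\|_F^2$. Hence $\gamma(A)\ge1-2b_{\mathcal G}\mu$.

The incoherence condition of Zhao and Chen makes $b_{\mathcal G}\mu$ small. Then Condition 4 holds, $\tau(A)\lesssim p/n$, and Theorem 2 gives the oracle rate. This is of smaller order than (1.2) unless $\delta_0=0$ and $\delta\in\{0,1\}$, although our distributional assumptions are stronger than theirs. On these patterns the lags do not affect the optimal rate.

**Two groups.** Split the series into two halves, with noise uncorrelated between halves and unrestricted within them. On $\mathbf 1^\perp$, the matrix $Q$ has eigenvalue $0$ once and $p/2$ otherwise. Thus
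$$\Psi^2(Q,\omega)\asymp\frac p{n\lambda}+\frac1{\lambda^2(1+\omega)}.\tag{4.1}$$
The zeros determine everything except the relative scale of the two halves. The lags then have to estimate one parameter instead of $p-1$.

The same rate holds for any $r$ under Condition 4. Write $A=A_1+A_2$, with $A_k$ supported on group $k$, and assume $A_k^\top A_k\succeq cI$. The matrix $B=A_1A_1^\top-A_2A_2^\top$ lies in $\mathbb T_A$, with $\Gamma(B)=0$ and $\|\Pi_AB\|_F\asymp\|B\|_F$. On the other hand, $\|\Gamma(B)\|_F^2\ge c\|B\|_F^2$ for $B=AH^\top+HA^\top$ with $A_1^\top H=A_2^\top H=0$, and these matrices form a subspace of bounded codimension. The min–max principle gives $(1+\omega)^{-1}\lesssim\tau(A)\lesssim(1+\omega)^{-1}+p/n$.

**An odd cycle.** Let $p$ be odd and let $\mathcal E$ be a cycle through all $p$ series. On $\mathbf 1^\perp$ the eigenvalues of $Q$ are $4\sin^2\{\pi k/(2p)\}$ for $k=1,3,\dots,p-2$, each taken twice. Therefore
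$$\tau(Q,\omega)\asymp\sum_{k=1}^p\frac1{1+\omega+nk^2/p^3}\asymp\Big(\frac{p^3}{n\omega}\Big)^{1/2}\quad\text{when }1\le n/p^3\le\omega\le n/p .$$
Here each source is consistent by itself, and the combination still has a better rate.

The table gives the minimax rates for one factor with $\delta_0=0$, $\delta=1/2$ and $n\ge p^3$.

| Pattern | Contemporaneous, $\Psi(Q,0)$ | No zeros, $\Psi(0,\omega)$ | Joint, $\Psi(Q,\omega)$ |
|---|---|---|---|
| Diagonal noise | $n^{-1/2}$ | $p^{1/2}n^{-1/2}$ | $n^{-1/2}$ |
| Two groups | $p^{-1}$ | $p^{1/2}n^{-1/2}$ | $n^{-1/2}$ |
| Odd cycle | $p^{1/2}n^{-1/2}$ | $p^{1/2}n^{-1/2}$ | $p^{1/4}n^{-1/2}$ |

## 5. Discussion

Zeros and lags contribute information matrices that add before they are inverted. When the zeros inform all directions about equally, the result is the better of two rates. When they leave a few directions poorly determined, the lags are needed only in those directions, and the gain can be polynomial.

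The results have limits. Because the noise spectrum is bounded, PCA is already optimal for $n\lesssim p\lambda$, so the pattern matters only in longer samples. We assume independent sub-Gaussian noise and known $r$, $\delta_0$ and $\delta$. When both Conditions 3 and 4 fail, we do not determine the rate. The algorithms split the sample to simplify the analysis, and we have not studied them numerically.

# Supplementary Material

## S1. Proofs and Referenced Results

The proofs share the following notation. Lemmas 1–5 are in Section S1.3, and the standard results (R1)–(R3) are in Section S1.5.

**Block decomposition.** On a block, let $\hat\Lambda=m^{-1}\sum x_tx_t^\top$, $N=m^{-1}\sum\epsilon_tx_t^\top$ and $Z=m^{-1}\sum\epsilon_t\epsilon_t^\top-\Sigma$. Then
$$S=A\hat\Lambda A^\top+X+\Sigma+Z,\qquad X=AN^\top+NA^\top.\tag{S.1}$$

**Graph coordinates.** If $d(U,A)<1$, then $\mathcal M(A)=\mathcal M(U+H)$ with $H=P_U^\perp A(U^\top A)^{-1}$. For $H,H'$ orthogonal to $U$, we have $d(U+H,U+H')\lesssim\|H-H'\|_F$. The two sides have the same order when $H$ and $H'$ are bounded.

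**Levels.** A random vector or matrix $\zeta$ has *level* $\vartheta$ if $\|T\zeta\|^2=O_p(\vartheta\|T\|_F^2)$ for every linear map $T$ that depends only on the current iterate $U$. Here $\|T\|_F$ is the Hilbert–Schmidt norm.

This holds if $\|\zeta\|^2=O_p(\vartheta)$. By Markov's inequality, it also holds if the conditional second-moment operator of $\zeta$ has norm $O_p(\vartheta)$, given a $\sigma$-field that determines $U$. The property survives finite sums and bounded maps determined by $U$. It also survives right multiplication by any $r\times r$ matrix of norm $O_p(1)$, as one sees by expanding that matrix in its $r^2$ entries.

**The quadratic form.** Both theorems involve a Euclidean space $\mathbb V$, an orthogonal projection $\Pi$ whose kernel has bounded dimension $q$, and a linear map $\mathcal D$. Put
$$F(b)=\|b\|^2+\|\mathcal Db\|^2+\omega\|\Pi b\|^2,\qquad V=(I+\mathcal D^*\mathcal D+\omega\Pi)^{-1},\qquad\tau=\operatorname{tr}(\Pi V).$$

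- In Theorem 1, $\mathbb V=\mathbb R^p$, $\Pi=J$ and $(\mathcal Db)_{ij}=(n/p)^{1/2}(b_i+b_j)$ for $(i,j)\in\mathcal E$.
- In Theorem 2, $\mathbb V=\mathbb T_U$, $\Pi=\Pi_U$ and $\mathcal D=n^{1/2}\Gamma$.

The eigenvalues $v_1\ge v_2\ge\cdots$ of $\Pi V\Pi$ are the min–max values of $\|\Pi b\|^2/F(b)$. In particular $v_1\le1/(1+\omega)$.

Let $\psi_j$ be an orthonormal basis of the range of $\Pi$ that diagonalizes the restriction of $F$. Put $v_j'=1/F(\psi_j)$ and $\tau'=\sum_jv'_j$. Interlacing gives
$$\tau'\le\tau\le qv_1+\tau'.\tag{S.2}$$

For a small constant $c>0$, define two families of test vectors.

- *Family I* consists of $0$ and a vector $b_*$ with $F(b_*)=c^2$ and $\|\Pi b_*\|^2=c^2v_1$.
- *Family II* consists of $b_\sigma=c(1\vee\tau')^{-1/2}\sum_j\sigma_j(v_j')^{1/2}\psi_j$, with $\sigma_j=\pm1$.

All members satisfy $\|b\|\le c$ and $\|\Pi b\|^2\le c^2(\tau\wedge1)$.

### S1.1 Proof of Theorem 1

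The growth condition gives $\lambda^2\omega=n\lambda\rho^2\gtrsim p^2/\lambda$. Hence
$$h^2:=\frac p{\lambda^2(1+\omega)}\lesssim\min\Big\{\frac p{\lambda^2},\frac\lambda p\Big\}\le\lambda^{-1/2}.\tag{S.3}$$
So $h$ is bounded by a negative power of $p$. This remains true with $\omega$ replaced by $0$ if $\delta_0<1/2$.

*Upper bound.* Lemma 1(a) covers the case in which Step 1 returns $u$. If it returns $L_1u/\|L_1u\|$, then $\rho=1$ and Lemma 1(b) gives $d^2=O_p\{p/(n\lambda)\}$.

In the remaining case $n\ge p\lambda$. Put $s^2=n\lambda^2/p^2$. Then $s^2\ge p^{1/2}$ if $\delta_0<1/2$. Otherwise $\delta>\delta_0$ and $s^2\gtrsim p^{2(\delta-\delta_0)}$. So $s$ grows at least as a positive power of $p$.

Let $\lambda_*=\Sigma_x(0)$ and $\alpha_i=\log(\lambda_*^{1/2}|a_i|)$. We examine the signs and then the three inputs of Step 4.

*The signs.* Lemma 1(a) gives $d(u,a)=O_p(1/\lambda)$. This is $o_p(p^{-1/2})$ if $\delta_0<1/2$. If $\delta_0\ge1/2$, then $n\rho^2\to\infty$, and Lemma 1(b) gives $L_1u=R(a+N'/R)$. Sub-Gaussian tails yield
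$$\|N'/R\|_\infty^2=O_p\{\log p/(n\lambda\rho^2)\}=o_p(1/p).$$
In both cases the signs are correct, up to a common sign, with probability tending to one.

*The principal component.* Since $n\ge p\lambda\ge\lambda^2$, (S.1) and Lemma 1(a) give $\hat\lambda=\lambda_*+O_p(1)$. The logarithm is $\kappa p^{1/2}$-Lipschitz on $[\kappa^{-1}p^{-1/2},\infty)$. Therefore
$$\|\alpha^{(0)}-\alpha\|^2=O_p(p/\lambda^2).\tag{S.4}$$

*The uncorrelated pairs.* For $(i,j)\in\mathcal E$ we have $\Sigma_{ij}=0$, so (S.1) gives
$$\frac{(S_l)_{ij}}{\lambda_*a_ia_j}-1=\xi_l+\nu_{li}+\nu_{lj}+\chi_{l,ij},\tag{S.5}$$
where
$$\xi_l=\frac{\hat\Lambda_l}{\lambda_*}-1,\qquad \nu_{li}=\frac{N_{li}}{\lambda_*a_i},\qquad\chi_{l,ij}=\frac{Z_{l,ij}}{\lambda_*a_ia_j}.$$

Condition on the factors. The $\xi_l$ are then constants of size $O_p(n^{-1/2})$, and different blocks are independent. By Lemma 1(a), the vectors $\nu_l$ and $\chi_l$ are centered, with covariance matrices of norms $O_p\{p/(n\lambda)\}$ and $O(s^{-2})$.

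By (R2), (S.5) is $O_p\{s^{-1}(\log p)^{1/2}\}$ uniformly over $\mathcal E$. Lemma 3 lets us replace $\ell_{ij}$ by $\Phi_{\lambda_*a_ia_j}$. For large $K$, the vector of replacement errors has norm
$$O_p[\,p\{s^{-1}(\log p)^{1/2}\}^{K+1}]=o_p(1/s).$$

Now expand $\Phi_{\lambda_*a_ia_j}-\alpha_i-\alpha_j$ using (S.5). There are boundedly many monomials, and each has at most one factor from each block. They are of two kinds.

Monomials of the first kind contain no $\chi$, and do not contain both a $\nu_{li}$ and a $\nu_{l'j}$. By symmetry in $i$ and $j$, they sum to $\phi_i+\phi_j$, where the terms involving only $\xi$ are split equally. Independence across blocks gives $\|\phi\|^2=O_p\{p^2/(n\lambda)\}$.

Each monomial of the second kind contains a factor $\chi_{l,ij}$ or a factor $\nu_{li}\nu_{l'j}$ with $l\ne l'$. As a vector indexed by $\mathcal E$, this factor has a second-moment matrix of norm $O_p(s^{-2})$. For $\nu_{li}\nu_{l'j}$, the matrix is a principal submatrix of a Kronecker product, and $\{p/(n\lambda)\}^2\le s^{-2}$. The other factors come from other blocks and have second moments that are uniformly $O_p(1)$. The second-moment matrix of the monomial is thus a Hadamard product, of norm $O_p(s^{-2})$ by (R3). We conclude that
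$$\ell_{ij}=(\alpha+\phi)_i+(\alpha+\phi)_j+\zeta_{ij},\qquad\zeta\text{ of level }s^{-2}.\tag{S.6}$$

*The lags.* Suppose $\omega\ge1$, so that $n\rho^2\ge\lambda\to\infty$. Put $c_i=\Sigma_x(1)(a^\top u)a_i$. Condition on the factors, block $0$ and the noise at odd times. Lemma 1(b) gives
$$(L_lu)_i/c_i-1=\xi_l'+\nu'_{li},$$
where $\xi_l'=O_p\{(n\rho^2)^{-1/2}\}=O_p(h)$. The vectors $\nu_l'$ are conditionally independent, centered and sub-Gaussian, with covariance matrices of norm $O_p(h^2)$.

By (S.3) and Lemma 3, replacing $\alpha_i^{(1)}$ by $\Phi_{c_i}$ costs a vector of norm $o_p(h)$ when $K$ is large. Monomials involving only $\xi'$ do not depend on $i$, and neither does $\log|c_i|-\alpha_i$. The other monomials have level $h^2$ by (R3). Hence $\omega^{1/2}J(\alpha^{(1)}-\alpha)$ has level $p/\lambda^2$. For $\omega<1$ the same conclusion follows from (S.4).

*Conclusion.* Apply Lemma 2 with $\beta=\alpha+\phi$, $\vartheta=p/\lambda^2$, $g_1=0$ and $g_2=-\phi$. Its hypotheses hold by the preceding steps, because $\|\phi\|^2=O_p(\vartheta)$ and $(n/p)s^{-2}=\vartheta$. We obtain
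$$p^{-1}\|J(\hat\alpha-\alpha)\|^2=O_p\{\tau/\lambda^2+p/(n\lambda)\}.$$
The entries of $J\alpha$ lie in the truncation interval, on which the exponential is Lipschitz. This proves (i). With $\omega$ replaced by $0$ and $\delta_0<1/2$, the algorithm uses only the $S_l$, and the same argument gives the upper bound in (iii).

*Lower bound.* Take $A=p^{-1/2}\mathbf 1$. For a test vector $b$, set
$$f=p^{1/2}b/\lambda,\qquad\theta_i=(\lambda/p)^{1/2}e^{f_i},\qquad M(b)=\theta\theta^\top .$$
In Family I, $\|Jf\|\le ch$ and the mean of $f$ is at most $c/\lambda$ in absolute value. In Family II, each $f_i$ is a sum of the signs $\sigma_j$ whose coefficients have squared sum at most $c^2h^2$. By (S.3) and Hoeffding's inequality, $\|f\|_\infty\le1$ throughout Family I and on at least $15/16$ of Family II, for large $p$. For these members $\theta/\|\theta\|$ satisfies Condition 3.

Since $M(b)_{ij}=(\lambda/p)e^{f_i+f_j}$, the mean value theorem gives
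$$\|M(b)-M(0)\|_F\lesssim\|b\|,\qquad n\|\Gamma\{M(b)-M(b')\}\|_F^2\lesssim\|\mathcal D(b-b')\|^2 .$$
Normalizing $\theta$ shifts $f$ by a bounded constant, and the exponential is bi-Lipschitz on bounded intervals. Hence
$$d\{M(b),M(b')\}\asymp p^{-1/2}\|J(f-f')\|=\|J(b-b')\|/\lambda .$$
Lemma 5 now gives (ii) and the lower bound in (iii). ∎

### S1.2 Proof of Theorem 2

*Upper bound.* Lemma 1(a) covers $n<p\lambda$, so assume $n\ge p\lambda$. Since $\tau(A)\le pr/\omega$ and $\rho^{-2}\le p^2$, we have
$$\Psi(A)\lesssim d_0\le p\,\Psi(A).\tag{S.7}$$
By Lemma 1, the iterate after Step 2 has $d(U,A)=O_p(d_0)$.

Consider one pass through Step 3, starting from $d=d(U,A)=O_p(d_0)$. Write $P^\perp=P_U^\perp$, and let $H$ be the graph coordinate of $A$ over $U$. Put
$$D=U^\top A\hat\Lambda A^\top U,\qquad\hat D=U^\top SU,\qquad\beta=\Sigma-P^\perp\Sigma P^\perp\in\mathbb T_U .$$
Then $\|\beta\|_F=O(1)$. By Lemma 1(a), $\hat D-D=O_p(1)$, and the eigenvalues of $\hat D$ have order $\lambda$.

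Since $A\hat\Lambda A^\top=(U+H)D(U+H)^\top$, (S.1) gives
$$P^\perp SU=H\hat D+P^\perp\Sigma U+g,\qquad g=P^\perp(X+Z)U+H(D-\hat D).\tag{S.8}$$
Here $\|g\|_F^2=O_p(p\lambda/n+d^2)$.

If $\omega\ge1$, then with $\hat H$ as in Lemma 1(b),
$$Y=P^\perp SU-\hat H\hat D=P^\perp\Sigma U+g-(\hat H-H)\hat D .$$
The last term has level $1/\omega$. If $\omega<1$, then $Y-P^\perp\Sigma U$ is bounded and so also has level $1/\omega$.

Next, $\Gamma(\Sigma)=0$ implies
$$-\Gamma(P^\perp SP^\perp)=\Gamma(\beta)-\Gamma(P^\perp ZP^\perp)-\Gamma\{P^\perp(A\hat\Lambda A^\top+X)P^\perp\}.$$
The middle term has level $1/n$. Because $\|P^\perp A\|\le d$, the last term has squared norm $O_p(\lambda^2d^4+d^2p\lambda/n)$.

Apply Lemma 2 with $\vartheta=1$, using $v_1\le\{n\gamma(U)+\omega\}^{-1}$. This gives
$$\|\Pi_U(\hat B-\beta)\|_F^2=O_p\Big\{\tau(U)+\frac{p\lambda}n+d^2+\frac{nd^2}{n\gamma(U)+\omega}\Big(\lambda^2d^2+\frac{p\lambda}n\Big)\Big\}.$$

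The new iterate spans $\mathcal M(U+H_+)$ with $H_+=P^\perp(S-\hat B)U\hat D^{-1}$. By (S.8),
$$(H_+-H)\hat D=P^\perp(\beta-\hat B)U+g .$$
Lemma 4 and Condition 4 therefore show that its error $d_+$ satisfies
$$d_+^2=O_p\Big\{\frac{\tau(A)}{\lambda^2}+\frac p{n\lambda}+(p^{-\varepsilon}+\lambda^{-2})d^2\Big\}.\tag{S.9}$$

Suppose $\tau(A)=O(1)$. By (S.7) and (S.9), the bound $d=O_p(d_0)$ persists from one pass to the next. After $K\ge2/\min\{\varepsilon,2(1-\delta_0)\}$ passes, the error is $O_p\{\Psi(A)\}$.

It remains to account for the stopping rule in Step 2. Passing to subsequences, there are three cases.

- If $\tau(A)\to0$, Lemma 4 shows that Step 3 is executed with probability tending to one.
- If $\tau(A)\to\infty$, it is skipped with probability tending to one, and $d_0\le1/\lambda\lesssim\Psi(A)$.
- If $\tau(A)\asymp1$, both possible outputs have error $O_p\{\Psi(A)\}$.

This proves (i).

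*Lower bound.* The relation $\Psi(A')\asymp\Psi(A)$ is immediate for $n<p\lambda$. Otherwise it follows from (S.7) and Lemma 4.

Take the test families in $\mathbb T_A$. Write a member as $B=AWA^\top+AH^\top+HA^\top$ with $A^\top H=0$, and set
$$M(B)=\lambda AA^\top+B+H(\lambda I+W)^{-1}H^\top .$$
This matrix is positive semidefinite of rank $r$, with column space $\mathcal M\{A+H(\lambda I+W)^{-1}\}$. Also $\|M(B)-\lambda AA^\top\|_F\lesssim\|B\|_F$.

For distinct $B,B'$ in the same family, either one of them is zero or $W=W'=0$. In both cases
$$\lambda\,d\{M(B),M(B')\}\asymp\|\Pi_A(B-B')\|_F .$$
Every member has $\|H\|_F/\lambda\lesssim(\tau\wedge1)^{1/2}/\lambda\lesssim d_0$. The quadratic terms of $M(B)$ and $M(B')$ therefore differ by at most a constant times $d_0\|\Pi_A(B-B')\|_F$. Condition 4 gives $nd_0^2\le n\gamma(A)+\omega$, so
$$n\|\Gamma\{M(B)-M(B')\}\|_F^2\lesssim F(B-B').$$
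For small $c$, all these column spaces lie within $\Psi(A)$ of $\mathcal M(A)$. Lemma 5 proves (ii). ∎

### S1.3 Lemmas

**Lemma 1.** *Assume Conditions 1 and 2.*

*(a) Given the factors, $N$ and $Z$ are centered, with covariance operators of norms $O_p(\lambda/n)$ and $O(1/n)$. Also $\hat\Lambda=\Sigma_x(0)+O_p(\lambda n^{-1/2})$ and $\|\Sigma+Z\|=O_p(1+p/n)$. The $r$ leading eigenvectors of $S$ have squared error $O_p\{p/(n\lambda)+\lambda^{-2}\}$.*

*(b) Suppose that $n\rho^2\to\infty$, that $U$ is computed from earlier blocks, and that $d(U,A)=o_p(1)$. Then*
$$LU=AR+N',\qquad R=\Sigma_x(1)A^\top U+O_p(\lambda n^{-1/2}).$$
*Given the factors, the earlier blocks and the noise at odd times, $N'$ is centered and sub-Gaussian with variance parameter $O_p(\lambda/n)$. With $\hat H=P_U^\perp LU(U^\top LU)^{-1}$, the difference $\hat H-H$ has level $1/(\lambda^2\omega)$. In particular, $d^2(LU,A)=O_p\{p/(\lambda^2\omega)\}$.*

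*Proof.* (a) The bound on $\hat\Lambda$ follows from Condition 2 and Chebyshev's inequality. The covariance bounds follow from independence over time and from $\operatorname{Var}(z_t^\top Bz_t)\lesssim\|B\|_F^2$. The bound on $\Sigma+Z$ follows from (R2). By (R1), the eigenvector error is $O_p[\{(p\lambda/n)^{1/2}+1+p/n\}/\lambda]$. The growth condition gives $p/(n\lambda)=O(1)$, which completes the proof of (a).

(b) Take $R=m^{-1}\sum x_ty_{t-1}^\top U$ and $N'=m^{-1}\sum\epsilon_ty_{t-1}^\top U$. The expansion of $R$ follows from Condition 2 and from $m^{-1}\sum x_t\epsilon_{t-1}^\top U=O_p\{(\lambda/n)^{1/2}\}$. The conditioning fixes the vectors $U^\top y_{t-1}$, whose average squared norm is $O_p(\lambda)$. This gives the claim on $N'$.

It follows that $\|(U^\top LU)^{-1}\|=O_p\{1/(\rho\lambda)\}$. Since $(P_U^\perp-HU^\top)A=0$,
$$\hat H-H=(P_U^\perp-HU^\top)N'(U^\top LU)^{-1}.$$
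This has level $(\lambda/n)(\rho\lambda)^{-2}=1/(\lambda^2\omega)$. Finally, $\mathcal M(LU)=\mathcal M(U+\hat H)$. ∎

**Lemma 2.** *Let $\hat\beta$ minimize $\|b-b_0\|^2+\|\mathcal Db-b_1\|^2+\omega\|\Pi(b-b_2)\|^2$. Suppose that*
$$b_0=\beta+\zeta_0,\qquad b_1=\mathcal D\beta+\zeta_1+g_1,\qquad\Pi b_2=\Pi(\beta+\zeta_2+g_2),$$
*where $\zeta_0$, $\zeta_1$ and $\omega^{1/2}\zeta_2$ have level $\vartheta$. Then*
$$\|\Pi(\hat\beta-\beta)\|^2=O_p(\vartheta\tau+v_1\|g_1\|^2+\|g_2\|^2).$$

*Proof.* The normal equations give
$$\hat\beta-\beta=V\{\zeta_0+\mathcal D^*(\zeta_1+g_1)+\omega\Pi(\zeta_2+g_2)\}.$$
For the three maps $T=\Pi V$, $\Pi V\mathcal D^*$ and $\omega^{1/2}\Pi V\Pi$, the products $TT^*$ sum to $\Pi V\Pi$. Each map therefore has $\|T\|_F^2\le\tau$ and $\|T\|^2\le v_1$. The result follows because $\omega v_1\le1$. ∎

**Lemma 3.** *If $\max_l|z_l/c-1|\le t\le1/4$, then $|\operatorname{Log}(z)-\Phi_c(z)|\le(3t)^{K+1}$.*

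*Proof.* Put $w_l=z_l/c-1$ and $E_0=1$. Since $c\,\partial_cw_l=-(1+w_l)$, we have $c\,\partial_cE_k=-k(E_{k-1}+E_k)$. The derivative of $\Phi_c$ telescopes:
$$c\,\partial_c\Phi_c=1+\sum_{k=1}^K(-1)^k(E_{k-1}+E_k)=(-1)^K\prod_{l=1}^Kw_l .$$
As the center moves from $c$ to $z_1$, each $|w_l|$ stays below $3t$. Integrating with respect to $\log|c|$, over an interval of length at most $3t$, proves the claim. ∎

**Lemma 4.** *Under Condition 4, suppose that $d=d(U,A)=O(d_0)$. Then*
$$n\gamma(U)+\omega\asymp n\gamma(A)+\omega,\qquad\tau(U)\lesssim\tau(A)+d^2,\qquad\tau(A)\lesssim\tau(U)+d^2 .$$

*Proof.* For $B\in\mathbb T_A$, let $B'=B-P_U^\perp BP_U^\perp\in\mathbb T_U$. Write $B=AWA^\top+AH^\top+HA^\top$ with $A^\top H=0$. Since $\|P_U^\perp A\|\le d$ and $\|P_U-P_A\|\le d$,
$$\|B-B'\|_F\le d^2\|B\|_F+2d\|\Pi_AB\|_F,\qquad\|\Pi_UB'-\Pi_AB\|_F\le4d\|B\|_F .$$
The first inequality shows that $B\mapsto B'$ is injective and that $\gamma(U)\lesssim\gamma(A)+d^2$. The same holds with $U$ and $A$ exchanged. Condition 4 gives $nd^2=o\{n\gamma(A)+\omega\}$, and the first claim follows.

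Call $B$ *good* if $\|\Pi_AB\|_F\ge8d\|B\|_F$. For good $B$, we have $\|\Pi_UB'\|_F\asymp\|\Pi_AB\|_F$ and
$$n\|B-B'\|_F^2\le9nd^2\|\Pi_AB\|_F^2\lesssim F_A(B).$$
Hence $F_U(B')\lesssim F_A(B)$.

Take a $j$-dimensional subspace of $\mathbb T_A$ on which $\|\Pi_AB\|_F^2\ge v_j(A)F_A(B)$. If $v_j(A)\ge64d^2$, all its elements are good, so $v_j(U)\gtrsim v_j(A)$. In any case, its intersection with the range of $\Pi_A$ is good and has dimension at least $j-q$. So $v_{j-q}(U)\gtrsim v_j(A)$ for $j>q$.

Use the first comparison for $j\le q$ and the second for $j>q$. Summing gives $\tau(A)\lesssim\tau(U)+d^2$. By the first claim, the argument also applies with $U$ and $A$ exchanged. ∎

**Lemma 5.** *Fix $A$ and put $M_0=\lambda AA^\top$. Each lower bound below holds for every estimator, with probability at least $1/10$, under some law satisfying Conditions 1 and 2.*

*(a) The error is at least a constant times $\{p/(n\lambda)\}^{1/2}$. The law can be chosen with loading space within $\{p/(n\lambda)\}^{1/2}$ of $\mathcal M(A)$, and satisfying Condition 3 if $A=p^{-1/2}\mathbf 1$.*

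*(b) Suppose that positive semidefinite matrices $M(b)$ of rank $r$ are defined on Family I and on at least $15/16$ of Family II. Suppose that within each family, with constants not depending on $c$,*
$$\|M(b)-M_0\|_F\lesssim\|b\|,\qquad\lambda\,d\{M(b),M(b')\}\asymp\|\Pi(b-b')\|,\qquad n\|\Gamma\{M(b)-M(b')\}\|_F^2\lesssim F(b-b').$$
*Then, for small $c$, the error is at least a constant times $(\tau\wedge1)^{1/2}/\lambda$. The loading space is the column space of one of the $M(b)$.*

*(c) If $r=1$, then (b) holds for contemporaneous estimators with $\omega$ replaced by $0$ in $F$, $\tau$ and the families.*

*Proof.* We use a version of Assouad's argument. Let laws be indexed by at least $15/16$ of a cube of sign vectors. Suppose that neighboring laws have Kullback–Leibler divergence at most $1/2$, and that
$$d^2(A_\sigma,A_{\sigma'})\ge\sum_jw_j1\{\sigma_j\ne\sigma_j'\}.$$
Put $w=\sum_jw_j$, and let $\hat\sigma$ index the loading space nearest to the estimate. Then
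$$\Delta:=\sum_jw_j1\{\hat\sigma_j\ne\sigma_j\}\le4d^2(\hat A,A_\sigma).$$
In each direction $j$, at least $7/8$ of the edges of the cube have both ends in the index set. On each such edge, the two error probabilities sum to at least $1/2$, by Pinsker's inequality. So $E_\sigma\Delta\ge7w/32$ for some $\sigma$. Since $\Delta\le w$, we obtain
$$\Pr\nolimits_\sigma\{d^2(\hat A,A_\sigma)\ge w/40\}\ge1/10.\tag{S.10}$$

(a) Take Gaussian noise with $\Sigma=I$. Take Gaussian moving-average factors of order one, with $\Sigma_x(0)=\lambda I$ and $\Sigma_x(1)=\rho\lambda I/8$. Choose $\lfloor p/2\rfloor$ orthonormal vectors $g_j$ orthogonal to $\mathcal M(A)$. When $A=p^{-1/2}\mathbf 1$, use $g_j=(e_{2j}-e_{2j-1})/\sqrt2$.

Replace the first column $a_1$ of $A$ by $(1-\|k_\sigma\|^2)^{1/2}a_1+k_\sigma$, where $k_\sigma=c(n\lambda)^{-1/2}\sum_j\sigma_jg_j$. Even if the factors are revealed, neighbors have divergence $2c^2$. For small $c$ we may take $w_j=4c^2/(n\lambda)$. Since $n\lambda\gtrsim p$, the stated restrictions on the loadings hold. Apply (S.10).

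(b) For small $c$, each $M=M(b)$ satisfies $\|M-M_0\|_F\le1/2$. Let $P$ be the projection onto its column space. Define a Gaussian law $\mathbb P_M$ as follows. The noise covariance is $\Sigma_M=I-G(M-M_0)$. The common component has covariance $M$, lag-one autocovariance $\rho\lambda P/8$, and no autocovariance at higher lags.

The spectral density of the common component is positive on the range of $P$, and $I/2\preceq\Sigma_M\preceq3I/2$. Conditions 1 and 2 hold. The covariance of $y_t$ is $I+M_0+\Gamma(M-M_0)$. The covariance matrix $\Omega$ of the whole sample satisfies $\Omega\succeq\frac14I_n\otimes(I+\lambda P)$.

For centered Gaussian laws, the divergence is at most $\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F^2$ whenever this quantity is at most $1/4$. This follows from $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

Put $d=\|P'-P\|_F\lesssim1/\lambda$. We have $\|P^\perp(P'-P)P^\perp\|_F\le d^2$, and the other three blocks of $P'-P$ have norm at most $d$. Hence
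$$\|(I+\lambda P)^{-1/2}(P'-P)(I+\lambda P)^{-1/2}\|_F^2\lesssim d^2/\lambda+d^4\lesssim d^2/\lambda .$$
The divergence is therefore bounded by a constant times
$$n\|\Gamma(M-M')\|_F^2+n\rho^2\lambda d^2=n\|\Gamma(M-M')\|_F^2+\omega\lambda^2d^2\lesssim F(b-b').$$

Neighbors in either family have $F(b-b')\le4c^2$, so (S.10) applies for small $c$. It gives $w\asymp v_1/\lambda^2$ for Family I and $w\asymp(\tau'\wedge1)/\lambda^2$ for Family II. By (S.2), one of these is at least of order $(\tau\wedge1)/\lambda^2$.

(c) Write $M=\theta\theta^\top$. Keep the Gaussian noise of (b), and take the common component $\theta\varsigma_t|g_t|$. Here the $g_t$ are independent standard normal variables. The $\varsigma_t$ are the signs of an independent Gaussian moving average of order one, with lag-one correlation $\rho/4$. The factor is 1-dependent and $E\varsigma_t\varsigma_{t+1}=(2/\pi)\arcsin(\rho/4)\asymp\rho$, so Condition 2 holds.

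Now $y_ty_t^\top$ is the outer product of $\theta|g_t|+\varsigma_t\epsilon_t$ with itself. By the symmetry of the noise, the joint law of these outer products does not depend on the law of the signs. It is therefore the same as for independent signs, in which case the $y_t$ are independent $N(0,M+\Sigma_M)$ vectors. The divergence between two such laws is at most a constant times $n\|\Gamma(M-M')\|_F^2$. The rest of the proof of (b) applies with $\omega=0$. ∎

### S1.4 Proofs of the Corollaries

*Proof of Corollary 3.* Since $\tau(0,\omega)\le p/\omega$,
$$\Psi^2(0,\omega)\le2\rho^{-2}p/(n\lambda)\le2\rho^{-2}\Psi^2(Q,\omega).$$
Next, write $v_1(\omega)$ to show the dependence on $\omega$. The variational formula gives $1/v_1(\omega)=1/v_1(0)+\omega$. Hence
$$\tau(Q,\omega)\ge v_1(\omega)\ge\tfrac12\min\{v_1(0),1/\omega\}\ge\frac1{2p}\min\{\tau(Q,0),\tau(0,\omega)\}.$$
These two bounds prove the inequality.

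For two equal blocks and $n\asymp p\lambda/\rho^2$, the growth condition holds and $\omega\asymp p$. By (2.1) and (4.1),
$$\Psi^2(Q,0)\asymp\Psi^2(0,\omega)\asymp\lambda^{-2},\qquad\Psi^2(Q,\omega)\asymp(\rho^2+1/p)\lambda^{-2}.\qquad∎$$

*Proof of Corollary 4.* By (S.2), the Cauchy–Schwarz inequality and $\operatorname{tr}Q=2|\mathcal E|$,
$$\tau\ge\frac{(p-1)^2}{\sum_jF(\psi_j)}\ge\frac{(p-1)^2}{p(1+\omega)+2n|\mathcal E|/p}.$$
By Theorem 1(ii), the oracle rate requires $\tau\wedge1\lesssim p\lambda/n$, and the right side tends to zero. Since $1+\omega=o(n/\lambda)$, this forces $|\mathcal E|\gtrsim p^2/\lambda=p^{1+\delta_0}$.

Conversely, let $k=3\vee\lceil p^{\delta_0}\rceil$. Let $\mathcal E$ be a union of disjoint cliques covering $[p]$, each of size between $k$ and $2k$. Then $|\mathcal E|\le pk$ and $Q\succeq(k-2)I$. Hence $\tau\le p^2/\{n(k-2)\}\lesssim p\lambda/n$, and Theorem 1(i) gives the oracle rate. ∎

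### S1.5 Referenced Theorems and Lemmas

**(R1)** (Yu, Wang and Samworth, 2015, Theorem 2.) Let $M$ be positive semidefinite of rank $r$, and let $M'$ be symmetric. The distance $d$ between their leading $r$-dimensional eigenspaces is at most $2(2r)^{1/2}\|M'-M\|/\lambda_r(M)$, where $\lambda_r(M)$ is the $r$th largest eigenvalue of $M$.

**(R2)** (Vershynin, 2018, Theorems 2.6.3, 2.8.1 and 4.4.5.) Consider independent centered variables with bounded sub-Gaussian norms.

- A linear combination with coefficient vector $f$ has sub-Gaussian norm $O(\|f\|)$.
- An $m\times p$ matrix of such variables has spectral norm $O_p(m^{1/2}+p^{1/2})$.

An average of $m$ independent centered variables with bounded sub-exponential norms exceeds $t$ in absolute value with probability at most $2\exp\{-cm(t^2\wedge t)\}$.

**(R3)** (Schur.) For positive semidefinite $C_1$ and $C_2$, the Hadamard product satisfies $\|C_1\circ C_2\|\le\|C_1\|\max_i(C_2)_{ii}$. This follows by applying the Schur product theorem to $\|C_1\|I-C_1$ and $C_2$.
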